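# Decentralized Nonlinear Policy Evaluation Without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized policy evaluation with a nonlinear critic in cooperative multi-agent reinforcement learning. Zhang, Liu, Liu, Zhu and Lu showed that $m$ agents with $n$ transitions reach an $\epsilon$-stationary point with $\mathcal O(m\sqrt n\,\epsilon^{-2})$ samples and $\mathcal O(\epsilon^{-2})$ communication rounds. Their theorem and its later refinements need a uniformly positive definite Gram matrix, and their bounds grow polynomially with the condition number $\kappa$. We remove both restrictions. In the positive definite case, our algorithm uses $\mathcal O(\sqrt{mn}\,L\Delta\epsilon^{-2})+\widetilde{\mathcal O}(\epsilon^{-3/2})$ samples and $\mathcal O(DL\Delta\epsilon^{-2})+\mathcal O(\epsilon^{-1})$ rounds, with absolute constants in the leading terms. Here $L$ is the smoothness, $\Delta$ the initial gap and $D$ the network diameter. When the Gram matrix is singular, general minimax methods have complexity of order $\epsilon^{-3}$. For a critic with $p$ parameters, our algorithm then uses $\widetilde{\mathcal O}(pmn+(\sqrt p\,(mn)^{3/4}+p\sqrt{mn})L\Delta\epsilon^{-2})$ samples. A second algorithm needs $\mathcal O(D\epsilon^{-2})$ rounds in every dimension. We also prove that the exponent $3/4$ is optimal, in terms of Jacobian queries, for the composite problems underlying our analysis.

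## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents observe a common trajectory but receive private rewards. To evaluate a policy, they must fit one value function to the team reward while talking only to their neighbors. Zhang et al. [1] wrote this task, for nonlinear critics, as a nonconvex-strongly-concave minimax problem and obtained sample and communication complexities of order $\epsilon^{-2}$.

The strong concavity modulus $\mu$ is a uniform lower bound on the eigenvalues of the Gram matrix of the critic's gradients. It is zero whenever the critic has more parameters than there are transitions, or a hidden unit can have zero outgoing weights. For general minimax problems, the dependence on $\mu$ is unavoidable [3, 4, 5]. Policy evaluation, however, is quadratic in the dual variable, with a rank-one quadratic term for each transition. This leads to the following contributions:

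- We give a full-batch algorithm that needs $\mathcal O(D\epsilon^{-2})$ rounds for every $\mu\ge0$, independently of the dimension (Theorem 1).
- We give a variance-reduced algorithm whose sample and communication complexities have order $\epsilon^{-2}$, up to logarithms, uniformly in $\mu\ge0$ (Theorem 2). For $\mu>0$ and the convergence metric of [1], neither leading term depends on $\kappa$ (Corollary 3).
- We prove a matching lower bound, in a stronger oracle model, for the term that governs small $\mu$ (Theorem 4).

Section 2 states the problem and reviews earlier work. Sections 3 and 4 present the algorithms, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Problem formulation and related work

### 2.1 Problem formulation

The $m$ agents form a connected graph of diameter $D$. All know the states $s_1,\dots,s_{n+1}$, the discount factor $\zeta$ and a twice continuously differentiable critic $V_\theta$, $\theta\in\mathbb R^p$. Only agent $i$ knows the rewards $r_{it}$. Write

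$$\phi_t=\nabla V_\theta(s_t),\qquad Z_t=\nabla^2V_\theta(s_t),\qquad \delta_{it}=r_{it}+\zeta V_\theta(s_{t+1})-V_\theta(s_t).$$

With $M=mn$ and $\Omega=\{\omega\in\mathbb R^p:\|\omega\|\le B\}$, the problem is to minimize

$$J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega),\qquad F=\frac1M\sum_{i,t}f_{it},\qquad f_{it}=\delta_{it}\phi_t^\top\omega-\tfrac12(\phi_t^\top\omega)^2. \tag{1}$$

If $\Omega$ contains the unconstrained maximizers, $J$ is the mean-squared projected Bellman error of [1]. Some bound on $\omega$ is needed for nonlinear critics. Indeed, joint smoothness of $f_{it}$ over all $\omega\in\mathbb R^p$ would force $\phi_t\phi_t^\top$ to be constant in $\theta$.

We use the cost measures of [1].

**Definition 1** (Sample complexity). *This is the number of incremental first-order oracle (IFO) calls, summed over agents. A call evaluates $f_{it}$ and its gradient, that is, it computes $\delta_{it}$, $\nabla\delta_{it}$, $\phi_t$ and one product of $Z_t$ with a vector.*

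**Definition 2** (Communication complexity). *This is the number of rounds, in each of which neighbors exchange one vector in $\mathbb R^p$.*

One agent serves as the root of a breadth-first spanning tree. Broadcasting or summing $k$ vectors along the tree takes $\mathcal O(D+k)$ rounds by pipelining. If the graph has a mixing matrix with spectral gap $\varsigma$, then $D=\mathcal O(\log m/\sqrt\varsigma)$ [17].

### 2.2 Related work

**1) Strongly concave methods:** The minimax formulation was used for one agent by Wai et al. [6] and for networks in [1]. DREAM [2] improved the dependence on $m$. For centralized finite sums under mean-squared smoothness, Zhou [4], building on [3], determined the optimal dependence on $\kappa$ among zero-respecting algorithms.

**2) Merely concave methods:** Without strong concavity, the high-accuracy rate is $M^{3/4}\epsilon^{-3}$ [3], and Wu et al. [5] gave matching lower bounds. The lower bounds in [3, 4, 5] let the dimension grow as $\epsilon\to0$, so they do not conflict with our results.

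**3) Prox-linear methods:** These minimize a convex function of a smooth map in $\mathcal O(\epsilon^{-2})$ steps, given exact Jacobians [7]. The closest work to ours is by Zhang and Xiao [8]. For finite sums with a nonsmooth outer function, they use $\mathcal O(M+M^{4/5}\epsilon^{-2})$ component Jacobians.

**4) Borrowed techniques:** We use recursive estimators [9, 10], Taylor control variates [8, 11], and recursive and lazy updates of derivative matrices [12, 13]. Algorithm 1 uses the Widrow–Hoff mistake bound [14]; curvature is also learned online in [15]. The lower bound adapts the chain construction of [16].

### 2.3 Significance and challenges

Table 1 compares the bounds. The obstacle to using a prox-linear method here is that a Jacobian costs $p$ calls per sample and $p$ rounds to transmit. We show that a rough, rarely updated Jacobian suffices, provided its product with the current dual variable is tracked accurately. The remaining error is proportional to the movement of the dual variable, and the decrease of $J$ pays for that movement.

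Table 1: Leading terms as $\epsilon\to0$, without logarithms. Here $N=L\Delta/\epsilon^2$ and $\kappa=L/\mu$.

| Method | Case | Samples | Rounds |
|---|---|---|---|
| GT-SRVR [1] | $\mu>0$ | $m\sqrt n\,\mathrm{poly}(\kappa,1/\varsigma)\epsilon^{-2}$ | $\mathrm{poly}(\kappa,1/\varsigma)\epsilon^{-2}$ |
| DREAM [2] | $\mu>0$ | $\sqrt M\kappa^2N$ | $\kappa^2N/\sqrt\varsigma$ |
| Centralized [3, 4] | $\mu>0$ | $\min\{\sqrt M\kappa,M^{3/4}\sqrt\kappa\}N$ | – |
| **Corollary 3** | $\mu>0$ | $\sqrt M\,N$ | $DN$ |
| Centralized [3, 5] | $\mu=0$ | $M^{3/4}\epsilon^{-3}$ | – |
| [8], applied to (2) | $\mu=0$ | $pM^{4/5}\epsilon^{-2}$ | – |
| **Theorem 1** | $\mu=0$ | $n(m+p)\epsilon^{-2}$ | $D\epsilon^{-2}$ |
| **Theorem 2** | $\mu=0$ | $(\sqrt pM^{3/4}+p\sqrt M)N$ | $(D+p)N$ |

## 3 Lifted prox-linear algorithm

**1) The Algorithm:** Give $\mathbb R^p\times\mathbb R^{p\times p}$ its Euclidean (Frobenius) inner product, and define

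$$c_{it}(\theta)=\Big(B\delta_{it}\phi_t,\ \tfrac{B^2}2\phi_t\phi_t^\top\Big),\qquad y(\omega)=\Big(\frac\omega B,\ -\frac{\omega\omega^\top}{B^2}\Big).$$

Let $c$ be the average of the $c_{it}$, and let $\mathcal Y$ be the convex hull of $y(\Omega)$. Since $f_{it}=\langle c_{it},y(\omega)\rangle$,

$$J(\theta)=\max_{y\in\mathcal Y}\langle c(\theta),y\rangle. \tag{2}$$

A prime on $c$ denotes the Jacobian, and linear maps carry the operator norm. Each of $c_{it}$, $c_{it}'d$ and $c_{it}'^*y$ costs $\mathcal O(1)$ calls (Lemma 5). The matrix block of $c_{it}$ involves no rewards, so the root computes it alone. Only contributions from the vector block are communicated.

Given an estimate $\hat c$ of $c(\theta)$, an estimate $A$ of $c'(\theta)$ and a vector $g$, the procedure $\mathrm{Step}(\hat c,A,g)$ returns

$$y^+\in\arg\max_{y\in\mathcal Y}\Big\{\langle\hat c,y\rangle-\frac{\|g+A^*y\|^2}{24L}\Big\},\qquad d=-\frac{g+A^*y^+}{12L}. \tag{3}$$

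This is a convex program of size $\mathrm{poly}(p)$, because $\mathcal Y$ has the standard semidefinite description $\{(u,-U):U\succeq uu^\top,\ \mathrm{tr}\,U\le1\}$. It needs no samples or communication, and we assume it is solved exactly.

Let $\bar r_t=\frac1m\sum_ir_{it}$ and $P(w)=\frac Bn\sum_tw_tZ_t$. The rewards enter $c'(\theta)$ only through the summand $P(\bar r)$ of its vector block. Algorithm 1 replaces $\bar r$ by a learned vector $w$, so it never transmits a matrix.

**Algorithm 1.** Set $\theta=\theta_0$, $w=0$ and $\epsilon_1=\epsilon/60$. Repeat:

1. Aggregate $c(\theta)$. Let $A$ be $c'(\theta)$ with $P(w)$ in place of $P(\bar r)$. Compute $(y^+,d)=\mathrm{Step}(c(\theta),A,0)$, and let $u$ be the vector block of $y^+$.
2. For $z=u$ and $z=d/\|d\|$ (zero if $d=0$), aggregate $P(\bar r)z$ and form $\mathbf e=P(\bar r-w)z$.
3. If some $z$ has $\|\mathbf e\|>\epsilon_1$, take one such $z$ and add $\mathbf e^\top Z_tz/(BL_2^2)$ to each $w_t$.
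4. Otherwise set $\theta\leftarrow\theta+d$, and output $\theta$ if $L\|d\|\le\epsilon_1$.

**2) Theoretical Results:** The constants above come from the following assumptions.

**Assumption 1.**

*(a) $J(\theta_0)-\inf J\le\Delta$.*

*(b) For all $i,t$ and $\omega\in\Omega$, the map $\nabla_\theta f_{it}(\cdot,\omega)$ is $L$-Lipschitz.*

*(c) $\frac1n\sum_t\phi_t\phi_t^\top\succeq\mu I$ for all $\theta$, where $\mu\ge0$.*

**Assumption 2** (for Theorem 1 only). *$|r_{it}|\le R$ and $\|Z_t\|\le L_2$ for all $i,t,\theta$.*

Part (c) always holds with $\mu=0$. The smoothness conditions hold whenever the critic and its first three derivatives are bounded.

For $\mu=0$, $J$ is $L$-weakly convex but may be nonsmooth. We therefore measure stationarity, as usual [7], through the Moreau envelope

$$\Phi(\theta)=\min_{\vartheta}\{J(\vartheta)+L\|\vartheta-\theta\|^2\}.$$

If $\hat\theta$ is the minimizer, then $\nabla\Phi(\theta)=2L(\theta-\hat\theta)\in\partial J(\hat\theta)$. Throughout, $N=L\Delta/\epsilon^2\ge1$.

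**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 outputs $\theta$ with $\|\nabla\Phi(\theta)\|\le\epsilon/2$ within*

$$1+600N+3600\,(BRL_2/\epsilon)^2$$

*iterations. Each iteration takes $\mathcal O(D)$ rounds and $\mathcal O(n(m+p))$ IFO calls.*

## 4 Variance-reduced lifted algorithm

**1) The Algorithm:** Write $j$ for a pair $(i,t)$. Batches are drawn uniformly with replacement, using shared randomness. Set

$$\tau=\frac{\epsilon^2}{10^5L},\qquad T=\Big\lceil\frac\Delta\tau\Big\rceil,\qquad \chi=\sqrt{1+\frac{\mu B^2}\tau},\qquad \Xi=10\ln(2TMp^2\chi^2),\qquad p_\epsilon=\frac{p\,\Xi}\chi,$$

$$H=\big\lceil\min\{\sqrt M,\sqrt{p_\epsilon}M^{1/4}\}\big\rceil,\qquad q=\Big\lceil\frac{\sqrt M}H\Big\rceil,\qquad \varrho=\frac\chi{48}\sqrt{\frac\tau{10L}}.$$

The algorithm maintains $\hat c_k\approx c(\theta_k)$, $v_k\approx c'(\theta_k)^*y_k$ and $A\approx c'(\theta^A)$. A *checkpoint* at $\theta_k$ sets $\tilde\theta=\theta^A=\theta_k$ and $\tilde A=A=c'(\theta_k)$, and computes $\hat c_k$ and $v_k$ exactly.

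**Algorithm 2.** Let $y_0$ maximize (2) at $\theta_0$, and take a checkpoint. For $k=0,\dots,T-1$:

1. Compute $(y_{k+1},d_k)=\mathrm{Step}(\hat c_k,A,v_k-A^*y_k)$. Set $\theta_{k+1}=\theta_k+d_k$ and $z_k=y_{k+1}-y_k$.
2. If the path traveled by $\theta$ since the last checkpoint is longer than $H\varrho$, take a checkpoint at $\theta_{k+1}$ and skip lines 3–4.
3. If $\|\theta_{k+1}-\theta^A\|>\varrho$, draw a batch of size $\lceil H\Xi\|\theta_{k+1}-\theta^A\|/\varrho\rceil$. Add its average of $c_j'(\theta_{k+1})-c_j'(\theta^A)$ to $A$, and set $\theta^A=\theta_{k+1}$.
4. If $q$ divides $k+1$, compute $\hat c_{k+1}$ and $v_{k+1}$ exactly. Otherwise draw a batch $\mathcal S$ of size $48qH^2$ and set

$$\hat c_{k+1}=\hat c_k+\tilde Ad_k+\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\big[c_j(\theta_{k+1})-c_j(\theta_k)-c_j'(\tilde\theta)d_k\big], \tag{4a}$$

$$v_{k+1}=v_k+\tilde A^*z_k+\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\big[c_j'(\theta_{k+1})^*y_{k+1}-c_j'(\theta_k)^*y_k-c_j'(\tilde\theta)^*z_k\big]. \tag{4b}$$

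The output $\bar\theta$ is uniform over $\theta_1,\dots,\theta_T$.

**2) Theoretical Results:** Our main theorem covers every $\mu\ge0$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 satisfies $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\epsilon^2/4$. With absolute constants, its expected sample complexity is*

$$\mathcal O\Big(pM+\big(\sqrt M+\sqrt{p_\epsilon}\,M^{3/4}+p_\epsilon\sqrt M\big)N\Big),$$

*and its expected communication complexity is $\mathcal O\big(p+(D+p/\chi)N\big)$.*

We always have $p_\epsilon=\mathcal O(p\log(2TMp))$, and $p_\epsilon=\widetilde{\mathcal O}(\epsilon)$ when $\mu>0$ is fixed. In the latter case we also obtain the metric $\mathfrak M$ of [1], which is $\|\nabla J(\theta)\|^2+2\|\omega-\omega^*(\theta)\|^2$ at the network average, plus the consensus error.

**Corollary 3.** *Suppose also that $\mu>0$, that $\Omega$ contains the unconstrained maximizers $\omega^*(\theta)$, and that each $\nabla f_{it}$ is $L$-Lipschitz on $\mathbb R^p\times\Omega$. Then $p\le\kappa$. A further $\mathcal O(pM\log2\kappa)$ calls and $\mathcal O((D+p)\log2\kappa)$ rounds give $\mathbb E[\mathfrak M]\le\epsilon^2$. As $\epsilon\to0$, the expected totals are*

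$$\mathcal O\big(\sqrt{mn}\,L\Delta\epsilon^{-2}\big)+\widetilde{\mathcal O}(\epsilon^{-3/2})\ \text{ calls},\qquad \mathcal O\big(DL\Delta\epsilon^{-2}\big)+\mathcal O(\epsilon^{-1})\ \text{ rounds}.$$

*The leading constants are absolute, and the lower-order terms depend only on $m,n,L,\mu,B,\Delta$.*

**Remark 1.** The leading sample term equals that of smooth finite-sum minimization [10]. It is smaller than DREAM's by a factor $\kappa^2$, and smaller than the general centralized optimum by a factor $\min\{\kappa,M^{1/4}\sqrt\kappa\}$. It dominates once $\chi$ and $N$ exceed $p\sqrt M$, up to logarithms. At low accuracy the earlier bounds can be better.

## 5 A lower bound for the lifted problem

Apart from cost accounting, Theorem 2 uses only Assumption 1(a) and the three properties in Lemma 1 below. Call any problem of the form (2) with these properties, in any dimension, a *lifted problem*. A *Jacobian query* returns $(c_j(\theta),c_j'(\theta))$. When such a query has unit cost, taking $p_\epsilon=\Xi/\chi$ in Algorithm 2 gives

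$$\widetilde{\mathcal O}\big(M+(\sqrt M+M^{3/4}\chi^{-1/2})N\big) \tag{5}$$

queries. Here the total dimension of $\theta$ and $y$ replaces $p$ in $\Xi$.

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds for $M\ge2$ and $N\ge C_0M^{1/4}\sqrt\chi$. Any randomized algorithm that achieves $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$ on all lifted problems makes at least $M^{3/4}\chi^{-1/2}N/C_0$ Jacobian queries in expectation on one of them.*

**Remark 2.** In this range, (5) is optimal up to logarithms whenever $\chi\le\sqrt M$, which includes $\mu=0$. We have not realized the hard instances by critics, so Theorem 4 is not a lower bound for policy evaluation itself.

## 6 Conclusion

Decentralized nonlinear policy evaluation keeps its $\epsilon^{-2}$ rates without a positive definite Gram matrix. When the matrix is positive definite, its condition number affects only lower-order terms. Our methods use a spanning tree and solve a convex program at each step, which is more arithmetic than a gradient update. Two questions remain open: whether the factors of $p$ in Theorem 2 are necessary, and whether one algorithm can combine its sample bound with the round bound of Theorem 1.

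# Supplementary Material

## A Proof of Theorem 1

Define the dual gap $\gamma(\theta,y)=J(\theta)-\langle c(\theta),y\rangle\ge0$. We first record the properties of the lifting.

**Lemma 1** (Lifting). *Under Assumption 1:*

*(a) Each $\langle c_j(\cdot),y\rangle$ with $y\in\mathcal Y$ is $L$-smooth, and each $c_j'$ is $3L$-Lipschitz.*

*(b) $\mathcal Y$ is convex and compact, with diameter at most $\sqrt6$.*

*(c) For every $\theta$, some maximizer $y^\star(\theta)$ in (2) satisfies $\gamma(\theta,y)\ge\frac{\mu B^2}{10}\|y-y^\star(\theta)\|^2$ for all $y\in\mathcal Y$.*

*Proof.* (a) The first claim follows by taking convex combinations in Assumption 1(b). For the second, fix a unit vector $d$ and let $(a,U)=(c_j'(\theta)-c_j'(\vartheta))d$. Then

$$|a^\top u-u^\top Uu|\le L\|\theta-\vartheta\|\qquad\text{whenever }\|u\|\le1.$$

Comparing $u$ with $-u$ bounds both $\|a\|$ and $\|U\|_{\rm op}$ by $L\|\theta-\vartheta\|$. The derivative of $\phi_t\phi_t^\top$ along $d$ is symmetric of rank at most two. Hence $U$ has rank at most four, and $\|U\|_F\le2\|U\|_{\rm op}$. The Lipschitz constant is therefore at most $\sqrt5L$.

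(b) For $u,\tilde u$ in the unit ball, $\|u-\tilde u\|^2\le4$ and $\|uu^\top-\tilde u\tilde u^\top\|_F^2\le2$.

(c) Let $\omega^*$ maximize $F(\theta,\cdot)$ on $\Omega$, and put $y^\star=y(\omega^*)$. Then $\gamma(\theta,y(\omega))\ge\frac\mu2\|\omega-\omega^*\|^2$, and $y(\cdot)$ is $(\sqrt5/B)$-Lipschitz on $\Omega$. This proves the claim on $y(\Omega)$. Jensen's inequality extends it to $\mathcal Y$. ∎

Next we analyze one step with arbitrary estimates.

**Lemma 2** (Descent inequality). *Let $(y^+,d)=\mathrm{Step}(\hat c,A,g)$, $\theta^+=\theta+d$ and $\gamma^+=\gamma(\theta^+,y^+)$. Define*

$$e=\|g+A^*y^+-c'(\theta)^*y^+\|,\qquad \tilde e=\|\hat c-c(\theta)+(A-c'(\theta))d\|.$$

*Then*

$$\gamma^+\le L\|d\|^2+\tilde e\,\|y^+-y^\star(\theta^+)\|, \tag{6}$$

$$J(\theta^+)\le J(\theta)-\gamma(\theta,y^+)+\gamma^+-11L\|d\|^2+\frac{e^2}{2L}, \tag{7}$$

$$\|\nabla\Phi(\theta^+)\|^2\le4(13L\|d\|+e)^2+8L\gamma^+. \tag{8}$$

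*Proof.* Optimality in (3) gives $\langle\hat c+Ad,\,y-y^+\rangle\le0$ for $y\in\mathcal Y$. By Lemma 1(a),

$$|\langle c(\theta^+)-c(\theta)-c'(\theta)d,\,y\rangle|\le\tfrac L2\|d\|^2\qquad(y\in\mathcal Y). \tag{9}$$

Inserting both facts into $\gamma^+=\langle c(\theta^+),y^\star(\theta^+)-y^+\rangle$ proves (6).

By (9) and $g+A^*y^+=-12Ld$,

$$\langle c(\theta^+),y^+\rangle\le\langle c(\theta),y^+\rangle-12L\|d\|^2+e\|d\|+\tfrac L2\|d\|^2.$$

Young's inequality gives (7).

For (8), let $G=\|c'(\theta^+)^*y^+\|$, so $G\le13L\|d\|+e$. Let $\hat\theta$ be the proximal point of $\theta^+$, at distance $x$ from it. The proximal objective is $L$-strongly convex, so $J(\theta^+)\ge J(\hat\theta)+\frac32Lx^2$. Also,

$$J(\hat\theta)\ge\langle c(\hat\theta),y^+\rangle\ge J(\theta^+)-\gamma^+-Gx-\tfrac L2x^2.$$

Thus $Lx^2\le\gamma^++Gx$, which implies $L^2x^2\le G^2+2L\gamma^+$. Finally, $\|\nabla\Phi(\theta^+)\|=2Lx$. ∎

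We can now prove Theorem 1. Give $\mathbb R^n$ the norm $\|w\|^2=\frac1n\sum_tw_t^2$. For $\|z\|\le1$, the map $\mathcal T:w\mapsto P(w)z$ has norm at most $BL_2$. Line 3 of Algorithm 1 is $w^+=w+(BL_2)^{-2}\mathcal T^*\mathbf e$, where $\mathbf e=\mathcal T(\bar r-w)$. Expanding the square gives

$$\|w^+-\bar r\|^2\le\|w-\bar r\|^2-\|\mathbf e\|^2/(BL_2)^2.$$

Hence there are at most $(BRL_2/\epsilon_1)^2$ such updates.

In every other iteration, $e\le\epsilon_1$ and $\tilde e\le\epsilon_1\|d\|$, because $P(\bar r-w)$ is symmetric. There are two cases.

- If $L\|d\|>\epsilon_1$, then (6) gives $\gamma^+\le4L\|d\|^2$. By (7), $J$ falls by at least $6\epsilon_1^2/L$. This happens at most $600N$ times.
- Otherwise the algorithm stops with $\gamma^+\le4\epsilon_1^2/L$. By (8), $\|\nabla\Phi\|^2\le816\epsilon_1^2\le\epsilon^2/4$.

Each iteration aggregates three vectors, using $\mathcal O(mn)$ calls. The root forms $A$ and updates $w$ with $\mathcal O(np)$ calls. ∎

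## B Proof of Theorem 2 and Corollary 3

Put $\nu=\tau\chi^2/10$ and $\eta=6L\varrho=\sqrt{L\nu}/8$. Lemma 1(b) and (c) give, even when $\mu=0$,

$$\nu\|y-y^\star(\theta)\|^2\le\gamma(\theta,y)+\tau. \tag{10}$$

Let $A_k$ be the matrix used in step $k$, and let $\xi_k=(\|A_k-c'(\theta_k)\|-\eta)_+$. With sums over $0\le k<T$, define

$$X=L\sum\mathbb E\|d_k\|^2,\qquad Y=\nu\sum\mathbb E\|z_k\|^2,$$

$$W_c=\frac1\nu\sum\mathbb E\|\hat c_k-c(\theta_k)\|^2,\qquad W_v=\frac1L\sum\mathbb E\|v_k-c'(\theta_k)^*y_k\|^2.$$

These are finite, since the algorithm has finitely many outcomes under any fixed tie-breaking rule. We bound the estimation errors first.

**Lemma 3** (Error of the Jacobian estimator). *$\mathbb E\xi_k^2\le L\tau/18$ for every $k<T$.*

*Proof.* When $A_k$ is used, $\|\theta_k-\theta^A\|\le\varrho$, so $\|c'(\theta_k)-c'(\theta^A)\|\le\eta/2$.

Between checkpoints, $A-c'(\theta^A)$ is a martingale indexed by the individual samples of line 3. In an update over distance $x$ with batch size $b\ge H\Xi x/\varrho$, each increment has norm at most $6Lx/b\le\eta/\Xi$. The distances $x$ sum to at most $H\varrho$. Hence the squared increment bounds sum to at most $36L^2\varrho^2/\Xi=\eta^2/\Xi$. The martingale itself has norm at most $6LH\varrho=H\eta$, so $\xi_k\le H\eta$.

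We use the matrix Freedman inequality [18, Corollary 1.3]. Suppose a $d_1\times d_2$ martingale starts at zero, has increments of norm at most $a$, and has predictable row and column variations of norm at most $\sigma^2$. Then its norm ever reaches $x$ with probability at most

$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+ax/3}\Big).$$

Apply this with $x=\eta/2$ and $d_1+d_2\le3p^2$, and take a union bound over the $T$ possible checkpoint times. This gives $\mathbb P(\xi_k>0)\le3Tp^2e^{-\Xi/10}$. Since $H^2\le4M$ and $\eta^2=L\tau\chi^2/640$, the choice of $\Xi$ completes the proof. ∎

**Lemma 4** (Error of the recursive estimators). *$W_c+W_v\le(X+Y)/16$.*

*Proof.* When (4) is used, $\theta_k$ and $\theta_{k+1}$ lie within $H\varrho$ of $\tilde\theta$. By Lemma 1(a), the bracket in (4a) has norm at most $\frac12H\eta\|d_k\|$. The bracket in (4b) equals

$$(c_j'(\theta_{k+1})-c_j'(\theta_k))^*y_{k+1}+(c_j'(\theta_k)-c_j'(\tilde\theta))^*z_k,$$

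so its norm is at most $L\|d_k\|+\frac12H\eta\|z_k\|$.

Both updates are conditionally unbiased for the true increments. Hence the expectation of $\|\hat c-c\|^2/\nu+\|v-c'^*y\|^2/L$ grows in step $k$ by at most

$$\frac{3H^2}{|\mathcal S|}\,\mathbb E\big[L\|d_k\|^2+\nu\|z_k\|^2\big].$$

The decision to take a checkpoint is made before sampling, and a checkpoint sets the error to zero. The error is also zero at multiples of $q$. Summing with $|\mathcal S|=48qH^2$ proves the claim. ∎

**Convergence.** Write $\gamma_k=\gamma(\theta_k,y_k)$, so $\gamma_0=0$. Let $e_k,\tilde e_k$ be the errors of Lemma 2 in step $k$. Then $\tilde e_k\le b_k+\xi_k\|d_k\|$, where $b_k=\|\hat c_k-c(\theta_k)\|+\eta\|d_k\|$. By (6), Lemma 1(b), (10) and Young's inequality,

$$\gamma_{k+1}\le2L\|d_k\|^2+\frac{3\xi_k^2}{2L}+\frac{b_k^2}{2\nu}+\frac{\gamma_{k+1}+\tau}2.$$

Rearranging, summing and using Lemma 3 yields

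$$\Gamma:=\sum\mathbb E\gamma_{k+1}\le5X+2W_c+2T\tau. \tag{11}$$

Similarly, $e_k\le\|v_k-c'(\theta_k)^*y_k\|+\eta\|z_k\|+\sqrt6\,\xi_k$ gives

$$\mathcal E:=\frac1L\sum\mathbb Ee_k^2\le3W_v+\frac Y{16}+T\tau. \tag{12}$$

To control the dual movement, apply (10) at $\theta_k$ to both $y_k$ and $y_{k+1}$:

$$\nu\|z_k\|^2\le2\gamma(\theta_k,y_{k+1})+2\gamma_k+4\tau.$$

Substituting this into (7) and telescoping gives

$$11X+\tfrac12Y\le\Delta+2\Gamma+\tfrac12\mathcal E+2T\tau.$$

With (11), (12), Lemma 4 and $\Delta\le T\tau$, this becomes $\frac34X+\frac7{32}Y\le\frac{15}2T\tau$. Consequently,

$$X\le10T\tau,\qquad X+Y\le35T\tau,\qquad \Gamma\le57T\tau,\qquad \mathcal E\le10T\tau.$$

By (8),

$$\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\frac{8L}T(169X+\mathcal E+\Gamma)\le15000L\tau\le\frac{\epsilon^2}4.$$

**Complexity.** Let $\mathcal L=\sum\|d_k\|$ be the path length. By Cauchy–Schwarz, $\mathbb E\mathcal L\le\sqrt{TX/L}$, so $\mathbb E\mathcal L/\varrho\le480T/\chi$. The calls come from three sources.

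- There are at most $1+\mathcal L/(H\varrho)$ checkpoints, each using $\mathcal O(pM)$ calls.
- Line 3 draws at most $\mathcal L/\varrho$ batches, with at most $2H\Xi\mathcal L/\varrho$ samples in total. Each sample uses $\mathcal O(p)$ calls.
- Line 4 uses $\mathcal O(T(qH^2+M/q))=\mathcal O(TH\sqrt M)$ calls.

The expected total is

$$\mathcal O\big(pM+T(H\sqrt M+p_\epsilon M/H+p_\epsilon H)\big).$$

The choice of $H$ and $T=\mathcal O(N)$ give the stated sample bound. Each iteration needs $\mathcal O(D)$ rounds. Each checkpoint or update of $A$ needs a further $\mathcal O(p)$ rounds to sum a $p\times p$ matrix. This proves Theorem 2. ∎

**Proof of Corollary 3.** Smoothness in $\omega$ gives $\|\phi_t\|^2\le L$. Taking the trace in Assumption 1(c) gives $p\le\kappa$.

Let $U=J+L\|\cdot-\bar\theta\|^2$, with minimizer $\hat\theta$. Starting from $\vartheta_0=\bar\theta$, let $\vartheta_{k+1}$ minimize

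$$U_k(\vartheta)=\max_{y\in\mathcal Y}\langle c(\vartheta_k)+c'(\vartheta_k)(\vartheta-\vartheta_k),y\rangle+L\|\vartheta-\bar\theta\|^2+\tfrac L2\|\vartheta-\vartheta_k\|^2.$$

Each step costs as much as a checkpoint. By (9), $U\le U_k\le U+L\|\cdot-\vartheta_k\|^2$. The functions $U$ and $U_k$ are strongly convex with moduli $L$ and $3L$, so

$$U(\hat\theta)+\tfrac L2\|\vartheta_{k+1}-\hat\theta\|^2\le U_k(\vartheta_{k+1})\le U(\hat\theta)+L\|\vartheta_k-\hat\theta\|^2-\tfrac{3L}2\|\vartheta_{k+1}-\hat\theta\|^2.$$

The squared distance to $\hat\theta$ therefore shrinks by at least half in each step. After $\lceil2\log_2\kappa\rceil$ steps, the iterate $\vartheta$ satisfies $\|\vartheta-\hat\theta\|\le\|\nabla\Phi(\bar\theta)\|/(2L\kappa)$.

For an $L$-smooth objective that is $\mu$-strongly concave on a bounded convex dual set, $\nabla J$ is $(1+\kappa)L$-Lipschitz [19, Lemma 4.3]. Since $\nabla J(\hat\theta)=\nabla\Phi(\bar\theta)$, we get $\|\nabla J(\vartheta)\|\le2\|\nabla\Phi(\bar\theta)\|$.

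Finally, the root computes $\omega^*(\vartheta)$ from $c(\vartheta)$ and broadcasts both vectors. The dual and consensus terms of $\mathfrak M$ vanish, so $\mathbb E[\mathfrak M]\le\epsilon^2$. The asymptotic bounds follow from $\chi\ge\sqrt{\mu L}\,B/\epsilon$. ∎

## C Proof of Theorem 4

Notation in this section is local. Replacing $c_j(\theta)$ by $\alpha c_j(\theta/\beta)$ preserves $N$ and $\chi$. We may therefore take $L$ to be a large absolute constant and $\epsilon=\epsilon_0/2$, where $\epsilon_0$ is a small absolute constant. Write $\mu_0$ for the rescaled $\mu B^2$, and set

$$\chi_0=\sqrt{1+\mu_0}=\Theta(\chi),\qquad h=M^{1/4}\sqrt{\chi_0}.$$

**The instance.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. The variable is $\theta=(s_l,x_l)_{l\le I}$, with $s_l\in\mathbb R^Q$ and $x_l\in(\mathbb R^Q)^M$. Draw the following independently:

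- a uniform index $i_l\in\{1,\dots,Q\}$ for each $l$;
- for each $l$ and $j$, a vector $k_{lj}\in(\mathbb R^Q)^M$ supported on block $j$, with uniform entries $\pm Q^{-1/2}$.

Let $k_l=M^{-1/2}\sum_jk_{lj}$, a unit vector. For a large absolute constant $C$, put $t_0=1$ and

$$\sigma_l=s_{l,i_l}\Big(1-\Psi\Big(\frac{\|s_l\|}{2Ch}\Big)\Big),\qquad t_l=\Psi\Big(\frac{\sigma_l}{2h}\Big)\big(1-\Psi(4\|x_l-k_l\|^2)\big).$$

Define

$$a=\sum_{l\le I}\Big[\frac{\|s_l\|^2}{40h}-\int_0^{\sigma_l}\Psi(|v|)\,dv-t_{l-1}(2+\arctan\sigma_l)\Big],$$

$$b_j=\chi_0\big(x_l-\sqrt M\,\Psi(\sigma_l/h)\,k_{lj}\big)_{l\le I}.$$

Take $c_j=(a,b_j,\mu_0/2)$ and $\mathcal Y=\mathrm{conv}\{(1,u,-\|u\|^2):\|u\|\le1\}$. Then

$$J=a+\max_{\|u\|\le1}\big\{\langle b,u\rangle-\tfrac{\mu_0}2\|u\|^2\big\},\qquad b=\chi_0\big(x_l-\Psi(\sigma_l/h)k_l\big)_{l\le I}.$$

We have $|\sigma_l|\le2Ch$, $\|\nabla\sigma_l\|\le1+\|\Psi'\|_\infty$ and $\|\nabla^2\sigma_l\|=\mathcal O(1/h)$. Each summand of $a$ has Hessian $\mathcal O(1)$ and involves two adjacent blocks. The Jacobian of $b_j$ is block diagonal in $l$, and it is $\mathcal O(1)$-Lipschitz because $\chi_0\sqrt M=h^2$. This gives property (a) of Lemma 1. Properties (b) and (c) follow as in that lemma.

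Also $J(0)\le0$ and $J\ge-(2Ch+4)I$. With $\theta_0=0$, we may thus take $I=\lfloor\Delta/(2Ch+4)\rfloor=\Theta(N/h)$, which is at least $2$ for large $C_0$.

**Stationary points finish the chain.** Suppose $g\in\partial J(\theta)$ and $\|g\|\le\epsilon_0$. We claim that $\sigma_I\ge2h$.

By the chain rule, $g=\nabla a+b'^*u$ for a maximizer $u$. Either $b=0$ or $u$ is a positive multiple of $b$. The vector $\nabla_{x_l}a$ is a nonnegative multiple of $x_l-k_l$, and it vanishes unless $\sigma_l>h$. It is therefore a nonnegative multiple of block $l$ of $b$.

Hence $\langle\nabla_xa,u\rangle\ge0$, and $g_x=\nabla_xa+\chi_0u$ gives $\chi_0\|u\|\le\epsilon_0$. So $u$ is interior, $b=\mu_0u$, and $\|b\|/\chi_0\le\epsilon_0$. In particular, $t_l=1$ whenever $\sigma_l\ge2h$.

Next, $g_{s_l}=s_l/(20h)-\alpha_l\nabla\sigma_l$, where

$$\alpha_l=\Psi(|\sigma_l|)+\frac{t_{l-1}}{1+\sigma_l^2}+\frac{\partial t_l}{\partial\sigma_l}(2+\arctan\sigma_{l+1})+\frac{\chi_0}h\langle u_l,k_l\rangle\Psi'(\sigma_l/h).$$

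The third term is nonnegative, and it is absent for $l=I$. The last has absolute value at most $1/10$ for small $\epsilon_0$. The norm of $\alpha_l\nabla\sigma_l$ is bounded independently of $C$. For large $C$ this forces $\|s_l\|<Ch$, so $\sigma_l=s_{l,i_l}$ near $\theta$.

If some $\sigma_l<2h$, take the first such $l$. Then $t_{l-1}=1$, so $\alpha_l\ge\frac12-\frac1{10}$. Coordinate $i_l$ of $g_{s_l}$ is at most $\frac1{10}-\frac25<-\epsilon_0$, a contradiction. This proves the claim.

Applying the claim at the proximal point, which lies within $\epsilon_0/(2L)$ of $\theta$, shows that

$$\|\nabla\Phi(\theta)\|\le\epsilon_0\quad\Longrightarrow\quad\sigma_I(\theta)>\tfrac12. \tag{13}$$

**Each link takes many queries.** Split the first $Q_0=(I-1)\lfloor M/2\rfloor$ queries into $I-1$ equal phases, counting the output as a query. At the start of phase $l$, reveal $i_1,\dots,i_l$ and $k_1,\dots,k_{l-1}$. After a query to component $j$ in that phase, also reveal $k_{lj}$.

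Call a query in phase $l$ *safe* if $\|x_l-k_l\|>\frac12$ and $|\sigma_{l'}|<\frac12$ for all $l'>l$. Near a safe point, $t_{l'}=0$ for all $l'\ge l$, and the reply depends only on revealed variables. Simulate the algorithm by answering every query as if it were safe. Given the revealed variables, each simulated query is independent of the hidden ones. It can be unsafe in two ways.

- At most $16C^2h^2$ values of $i_{l'}$ give $|\sigma_{l'}|\ge\frac12$. This happens for some $l'>l$ with probability at most $16IC^2h^2/Q$.
- Let $\bar x,\bar k$ be the restrictions of $x_l,k_l$ to the unrevealed blocks, so $\|\bar k\|^2\ge\frac12$. If $\|x_l-k_l\|\le\frac12$, then $\bar x\ne0$ and $2\langle\bar x,\bar k\rangle\ge\|\bar x\|^2+\frac14\ge\|\bar x\|$. By Chebyshev's inequality, this has probability at most $4/(MQ)$.

Take $Q$ polynomially large in $M,I,h$. With probability at least $5/6$, all these queries are safe, and the real and simulated runs coincide.

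Suppose the algorithm makes at most $Q_0/2$ oracle queries in expectation on every instance. With probability at least $1/2$, it stops after fewer than $Q_0$ of them. Its output is then safe with probability at least $1/3$ overall, and (13) gives $\mathbb E\|\nabla\Phi\|^2\ge\epsilon_0^2/3>\epsilon^2$. This contradicts the accuracy guarantee. Since $Q_0=\Theta(MN/h)=\Theta(M^{3/4}\chi^{-1/2}N)$, the theorem follows. ∎

## D Supporting lemma

**Lemma 5** (Oracle cost). *Each of $c_{it}(\theta)$, $c_{it}'(\theta)d$ and $c_{it}'(\theta)^*y$ costs $\mathcal O(1)$ IFO calls. Almost surely, this remains true if a call reveals only $(f_{it},\nabla f_{it})$.*

*Proof.* Drop the indices and write $y=(u,-U)$ with $U$ symmetric. Then

$$c'd=\Big(B(\delta Zd+\phi\,\nabla\delta^\top d),\ \tfrac{B^2}2(Zd\,\phi^\top+\phi\,d^\top Z)\Big),$$

$$c'^*y=B(\phi^\top u)\nabla\delta+Z(B\delta u-B^2U\phi).$$

Each formula uses one product with $Z$, which proves the first claim.

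For the second, the oracle returns

$$\nabla_\omega f=(\delta-\phi^\top\omega)\phi,\qquad \nabla_\theta f=(\phi^\top\omega)\nabla\delta+(\delta-\phi^\top\omega)Z\omega.$$

Calls at $\omega=0$ and at a uniformly random $\omega\in\Omega$ almost surely determine $\delta\phi$ and $\pm\phi$. The sign is irrelevant, since negating $\phi,\delta,\nabla\delta,Z$ together changes none of the formulas.

If $\phi\ne0$, the even part of $\nabla_\theta f$ in $\omega$ gives $Z\omega$ whenever $\phi^\top\omega\ne0$. Every vector is a linear combination of two such $\omega\in\Omega$. The odd part then gives $\nabla\delta$.

If $\phi=0$, both products reduce to applying $\delta Z$ to a vector, which $\nabla_\theta f$ provides directly. ∎
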